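# Rollout Reciprocity: Minimax-Optimal Black-Box Scheduling for Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A rollout scheduler decides which sampled responses enter each update of Reinforcement Learning with Verifiable Rewards (RLVR). Recent work treats this as a contextual bandit, in which one learns only about the choices one makes. We show that the symmetry of gradient ascent supplies much more information: a short stretch of plain training reveals the gain of every selection rule at once, through the change in rollout features. This gives a scheduler that sees no parameters, gradients or likelihoods, yet comes within $O(\varepsilon)$ total accuracy of the gain of the best rule at every step. It needs $O(d/\varepsilon^7)$ rollout groups for any rule class of complexity $d$ and any smooth policy, with no realizability assumption. We prove a matching lower bound for $d\ge\varepsilon^{-2}$. We also show that the symmetry is essential: with a non-symmetric preconditioner, every scheduler that at most doubles the rollout budget needs $2^{\Omega(d)}$ groups.

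## 1. Introduction

RLVR methods such as GRPO (Shao et al., 2024) sample a group of responses for each prompt and reinforce those that beat the group. Some of these rollouts harm the policy. Lu et al. (2026) propose to learn which ones to keep during the run itself. Their scheduler describes each rollout by a few features and is trained on the change in accuracy between consecutive steps. For single-rollout selection, they bound its regret by $\tilde O(\sqrt T)$ times a kernel complexity of the rewards.

This leaves open whether such a plugin can provably obtain the accuracy that good selection offers. When the total movement of the policy is bounded, every scheduler has regret $O(1)$ in units of accuracy, so a useful bound must tend to zero. Three obstacles stand in the way. The gain of one step is far below the sampling noise, it is shared by the whole batch, and it changes as the policy learns.

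We overcome them with two ingredients.

*(i) Reciprocity.* The accuracy gained by training on a kind of rollout is determined by how fast plain training makes that kind more frequent. The latter can be measured by sampling.

*(ii) Hybrid groups.* Advantages and selections depend on the whole group. We isolate one response by inserting a rollout from a later checkpoint into a group from an earlier one.

We prove three main results.

- **An agnostic guarantee.** With $O(d/\varepsilon^7)$ groups, regret along the actual stochastic training run is $O(\varepsilon)$. This yields guarantees on final accuracy.
- **A matching lower bound.** For $d\ge\varepsilon^{-2}$, every scheduler needs $\Omega(d/\varepsilon^7)$ groups, even for a policy with two parameters.
- **An exponential separation.** Without symmetry, the required training budget is exponential in $d$, provided that extra sampling at most doubles it.

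## 2. Related Work

### 2.1 Bandit Scheduling for RLVR

Xu et al. (2025) down-sample groups by a fixed rule, while Lu et al. (2026) learn the rule. Gu et al. (2026) select prompts and prove $O(T^{2/3}V_T^{1/3})$ dynamic regret for per-prompt utilities of variation $V_T$, which they estimate from likelihood ratios. Both learning analyses treat the utilities as the reward sequence of a bandit. We analyze the optimizer that generates them.

### 2.2 Influence Estimation and Reciprocity

Gradient inner products (Pruthi et al., 2020) have been used to filter RL data by Hu et al. (2025), Shu et al. (2026) and Yang et al. (2026). The symmetry we use is not new. The closest earlier work is the mirrored influence method of Ko et al. (2024), which trains on test points and reads off the change in each training loss. Equilibrium propagation (Scellier & Bengio, 2017) rests on a similar principle. Our contributions are a version that needs only samples and handles group-dependent rules, its online guarantee, and the two lower bounds.

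Our lower bounds borrow three standard ideas: costly revealing actions (Cesa-Bianchi et al., 2006), independent time windows (Besbes et al., 2014), and the orthogonality of parities (Blum et al., 1994).

## 3. Problem Formulation

### 3.1 Preliminary

Prompts $q\sim\mathcal D$ and responses $o$ range over finite sets. The policy $\pi_\theta(o|q)>0$ is twice continuously differentiable in $\theta\in\mathbb R^p$. The reward is $v(q,o)\in[0,1]$, and $J(\theta)$ is its mean.

Each rollout has a *record* $h(q,o)$ containing its reward and any other fixed features, such as length, truncation, or entropy under a reference model. A *group* consists of $G\ge2$ independent responses to one prompt. Its records are $H=(h_1,\dots,h_G)$, and its advantages, including any normalization, are $A_i(H)$.

Training lasts $T$ rounds with step size $\eta=1/T$. Round $t=0,\dots,T-1$ draws $B$ fresh groups from $\pi_{\theta_t}$ and sets

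$$
\theta_{t+1}=\theta_t+\frac{\eta}{BG}\,P(\theta_t)\sum_{b=1}^B\sum_{i=1}^G z_{b,i}\,A_i(H_b)\,\nabla\log\pi_{\theta_t}(o_{b,i}|q_b). \tag{1}
$$

The matrix $P$ is a preconditioner, which also absorbs the scale of the learning rate. Since there is one on-policy step per batch, clipping is inactive.

### 3.2 Black-Box Rollout Scheduling

**Definition 3.1 (Scheduler).** At the start of a round, a scheduler may request *audit groups* from the current policy, on fresh or previously audited prompts. These are not trained on, and at most $M$ are requested in total. It then sees the training batch and chooses the weights $z_{b,i}\in[0,1]$. It observes only records, and may be randomized and fully adaptive.

A *rule* $f$ maps $H$ to weights $f(H)\in[0,1]^G$. Its mean gradient and its gain are

$$
b_f(\theta)=\mathbb E\Big[\frac1G\sum_i (f_iA_i)(H)\,\nabla\log\pi_\theta(o_i|q)\Big],\qquad
\Gamma_f(\theta)=\langle\nabla J(\theta),P(\theta)b_f(\theta)\rangle .
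$$

**Definition 3.2 (Regret).** For a class $\mathcal F$ of rules, let $\Gamma^*=\sup_{f\in\mathcal F}\Gamma_f$ and

$$
R_{s,t}=\eta\sum_{r=s}^{t-1}\Gamma^*(\theta_r)-\big(J(\theta_t)-J(\theta_s)\big),\qquad R_T=R_{0,T}.
$$

As in Lu et al. (2026), the comparator is chosen afresh at each visited policy. Here it ranges over rules, and gains are measured in true accuracy.

**Definition 3.3 (Complexity).** The class $\mathcal F$ has complexity at most $d\ge1$ if, for all $i$, $m$ and $H_1,\dots,H_m$,

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{l=1}^m\sigma_lf_i(H_l)\Big|\le\sqrt{d/m},
$$

where the $\sigma_l$ are independent uniform signs.

A finite class has complexity at most $2\log(2|\mathcal F|)$. For fixed $G$, keeping the top-scoring fraction of a group under a ReLU network with $w$ weights and $\ell$ layers has complexity $O(w\ell\log w)$, by the VC bound of Bartlett et al. (2019). This is the form of the intra-group rules of Lu et al. (2026).

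## 4. Methodology

### 4.1 Overall Framework

**Probe rule.** We use a rule $f^\circ$ that undoes the normalization of the advantage. For a known $\kappa>0$, it satisfies

$$
(f_i^\circ A_i)(H)=\kappa\Big(v_i-\frac1{G-1}\sum_{j\ne i}v_j\Big). \tag{2}
$$

Since $\nabla\log\pi_\theta(o|q)$ has mean zero for each prompt, $b_{f^\circ}=\kappa\nabla J$. For GRPO, where $A_i=(v_i-\bar v)/(\operatorname{std}(v)\,|o_i|)$, take $f_i^\circ=\operatorname{std}(v)\,|o_i|/L_{\max}$, with $L_{\max}$ the maximum response length.

**Hybrid groups.** For one prompt, draw a group $H$ from $\pi_\theta$ and a group $H'$ from $\pi_{\theta'}$. Let $H^{(i)}$ be $H$ with $h_i$ replaced by $h_i'$. Define

$$
\Phi_f(\theta',\theta)=\mathbb E\Big[\frac1G\sum_i(f_iA_i)(H^{(i)})\Big].
$$

If $\theta'$ is reached from $\theta$ by a short run of the probe rule, then $\Phi_f(\theta',\theta)-\Phi_f(\theta,\theta)$ is approximately proportional to $\Gamma_f(\theta)$. This holds for every $f$, although no rule in $\mathcal F$ need have been trained with.

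### 4.2 Detailed Configuration

Given $\varepsilon\in(0,1/2]$, set

$$
W=\lceil\varepsilon T\rceil,\qquad n=\lceil\varepsilon^2T\rceil,\qquad \delta=n\eta,\qquad m=\lceil d\varepsilon^{-6}\rceil .
$$

**Algorithm 1 (Reciprocal Scheduler).** Repeat the following epoch of $W$ rounds until training ends.

1. Draw $m$ prompts and audit one group $H_l$ for each.
2. Train for $n$ rounds with the rule $f^\circ$.
3. Audit a second group $H_l'$ for each of the same prompts, and define
$$
\hat\Gamma_f=\frac1{\kappa\delta mG}\sum_{l=1}^m\sum_{i=1}^G\Big[(f_iA_i)(H_l^{(i)})-(f_iA_i)(H_l)\Big]. \tag{3}
$$
4. Choose $\hat f\in\mathcal F$ maximizing $\hat\Gamma_f$ to within $\varepsilon$, and train with it for the rest of the epoch.

The scheduler solves one empirical optimization problem per epoch. Fractional weights may be replaced by random keep-or-drop decisions with the same means, without changing the proofs.

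## 5. Theoretical Analysis

All proofs are in Appendix A.

**Assumption 5.1 (Smoothness).** For all $\theta$ and $q$, both $\mathbb E_{o}\|\nabla\log\pi_\theta(o|q)\|^2$ and $\mathbb E_o\|\nabla^2\log\pi_\theta(o|q)\|$ are at most $L$. Also $|A_i|\le L$, $\|P\|\le L$, $P$ is $L$-Lipschitz, and a rule satisfying (2) exists.

**Assumption 5.2 (Symmetry).** $P(\theta)$ is symmetric for all $\theta$.

The conditions on the policy are standard in policy-gradient theory (Yuan et al., 2022). Symmetry holds for plain gradient ascent, diagonal preconditioning and damped natural gradient. In the upper bounds, $C$ depends only on $L$, $G$ and $\kappa$. In particular, it has no further dependence on the number of parameters or responses.

**Lemma 5.3 (Reciprocity).** Under Assumption 5.2, every rule $f$ satisfies

$$
\Gamma_f(\theta)=\frac{d}{d\tau}\,\Phi_f\big(\theta+\tau P(\theta)\nabla J(\theta),\,\theta\big)\Big|_{\tau=0}.
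$$

The lemma identifies the best unrestricted rule. It keeps a rollout with positive advantage when plain training makes its record more frequent, and one with negative advantage when plain training makes its record rarer. In both cases the frequency is taken with the rest of the group drawn from the current policy.

**Theorem 5.4 (Upper bound).** Let Assumptions 5.1 and 5.2 hold, and let $\mathcal F$ have complexity at most $d$. If $T\ge\varepsilon^{-2}$ and $BT\ge\varepsilon^{-4}$, then Algorithm 1 uses $M\le8d\varepsilon^{-7}$ audit groups and

$$
\mathbb E\max_{0\le s\le t\le T}R_{s,t}\le C\varepsilon .
$$

Nothing is assumed about how well the features predict usefulness. Once $BT\ge d\varepsilon^{-8}$, audits add only an $O(\varepsilon)$ fraction to the rollout budget. The guarantee also carries over to the final policy.

**Corollary 5.5 (Final accuracy).** Assume the conditions of Theorem 5.4.

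(a) Suppose $\Gamma^*(\theta)\ge\Psi(J(\theta))$ for all $\theta$, where $\Psi$ is $\lambda$-Lipschitz and $\lambda\le T$. Let $\bar J_0=J(\theta_0)$ and $\bar J_{t+1}=\bar J_t+\eta\Psi(\bar J_t)$. Then $\mathbb EJ(\theta_T)\ge\bar J_T-Ce^{\lambda}\varepsilon$.

(b) Let $\mathcal F$ be finite. Let $S$ map gain vectors to mixtures of rules, with $\|S(g)-S(g')\|_1\le\lambda\|g-g'\|_\infty$. Let $\theta_t^*$ be the run from $\theta_0$ of an oracle that knows all true gains and uses the mixture $S(\Gamma(\theta_t^*))$. If step 4 uses $S(\hat\Gamma)$, then

$$
\mathbb E\max_t\|\theta_t-\theta_t^*\|+\mathbb E|J(\theta_T)-J(\theta_T^*)|\le Ce^{C\lambda}\varepsilon .
$$

Part (b) covers, for example, a softmax over the true gains. In that case the black-box scheduler reproduces the oracle's entire run.

The exponent 7 arises as follows. Gains go stale after time $\varepsilon$, so they are estimated $1/\varepsilon$ times. Probing may occupy only an $\varepsilon$ fraction of an epoch, so it moves the policy by $\varepsilon^2$. Frequencies must then be resolved to $\varepsilon^3$, which costs $d/\varepsilon^6$ groups each time. The resulting total cannot be improved.

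**Theorem 5.6 (Matching lower bound).** There are absolute constants $c,\varepsilon_0,L>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $T\ge\varepsilon^{-2}$ and $d\ge\varepsilon^{-2}$. There is a class of complexity at most $d$ such that every scheduler with

$$
BT+M\le c\,d\,\varepsilon^{-7}
$$

has $\mathbb ER_T>\varepsilon$ on some instance satisfying Assumptions 5.1 and 5.2, with $p=G=2$, $P=I$ and $\kappa=1$.

In this regime, the minimax number of rollout groups is therefore $\Theta(d/\varepsilon^7)$, with no logarithmic gap. Our last result shows that smoothness alone does not suffice.

**Theorem 5.7 (Symmetry is necessary).** Let $p=G=2$ and $P=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. There are absolute constants $c,C,L>0$ with the following property. For every $k$ there is a class of fewer than $2^k$ rules such that, if $C\le BT\le2^k$ and $M\le BT$, every scheduler has $\mathbb ER_T\ge c$ on some instance satisfying Assumption 5.1.

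Here $P+P^\top$ is positive definite, so plain training is still an ascent method. If $P$ is replaced by its symmetric part, Theorem 5.4 gives regret $O(\varepsilon)$ with $M\le BT=O(k\varepsilon^{-7})$. No bandit analysis that ignores the symmetry can therefore yield Theorem 5.4.

The lower bounds concern schedulers that see only records. Access to response likelihoods reduces the audit cost to $O(d/\varepsilon^3)$ (Remark A.2).

## 6. Conclusion

Rollout selection can be learned within one run from rollout features alone. For $d\ge\varepsilon^{-2}$ the cost is $\Theta(d/\varepsilon^7)$ groups, and the symmetry of the optimizer is what keeps it polynomial. Our results are worst-case and are not accompanied by experiments. They do not cover momentum, stale replay buffers, features that change with the policy, or comparators that plan ahead. The optimal exponent for $d\ll\varepsilon^{-2}$ remains open.

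## Appendix A. Proof of Theorems

### A.1 Proof of Lemma 5.3

By definition,

$$
\Phi_f(\theta',\theta)=\frac1G\sum_i\mathbb E_q\sum_{o_1,\dots,o_G}(f_iA_i)(H)\,\pi_{\theta'}(o_i|q)\prod_{j\ne i}\pi_\theta(o_j|q). \tag{4}
$$

Its gradient in $\theta'$ at $\theta'=\theta$ is $b_f(\theta)$. The derivative in the lemma is thus $\langle b_f,P\nabla J\rangle$, which equals $\Gamma_f$ by symmetry. ∎

### A.2 Lemma on Uniform Estimation

Assumption 5.1 gives $\sum_o\|\nabla\pi_\theta(o|q)\|\le\sqrt L$ and $\sum_o\|\nabla^2\pi_\theta(o|q)\|\le2L$. Differentiating $J$ and (4) shows that $\nabla J$, $b_f$, $u_f:=Pb_f$ and $\Gamma_f$ are bounded by $C$ and $C$-Lipschitz, uniformly in $f$. It also gives

$$
|\Phi_f(\theta+U,\theta)-\Phi_f(\theta,\theta)-\langle b_f(\theta),U\rangle|\le C\|U\|^2. \tag{5}
$$

If round $t$ uses a rule $f_t$ chosen before its batch is drawn, then

$$
\theta_{t+1}-\theta_t=\eta\big(u_{f_t}(\theta_t)+\xi_t\big), \tag{6}
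$$

where the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le C/B$. In particular, $\mathbb E\|\theta_t-\theta_s\|^2\le C\eta^2(t-s)^2$.

**Lemma A.1.** Under the conditions of Theorem 5.4, every round $t$ after the probe of an epoch satisfies $\mathbb E\sup_f|\hat\Gamma_f-\Gamma_f(\theta_t)|\le C\varepsilon$, where $\hat\Gamma$ is that epoch's estimate.

*Proof.* Let $\theta$ and $\theta'=\theta+U$ be the parameters before and after the probe. By (2) and (6),

$$
\mathbb E\|U\|^2\le C\delta^2,\qquad
\mathbb E\|U-\kappa\delta P(\theta)\nabla J(\theta)\|\le C\delta^2+\frac{C\delta}{\sqrt{nB}}.
$$

Put $\tilde\Gamma_f=(\Phi_f(\theta',\theta)-\Phi_f(\theta,\theta))/(\kappa\delta)$. Then (5) and Lemma 5.3 give

$$
\mathbb E\sup_f|\tilde\Gamma_f-\Gamma_f(\theta)|\le C\delta+C/\sqrt{nB}.
$$

The probe does not use the audits. Given $(\theta,\theta')$, the pairs $(H_l,H_l')$ are therefore i.i.d., and $\hat\Gamma_f$ has mean $\tilde\Gamma_f$. Apply symmetrization to each of the $2G$ averages over $l$ in (3), and remove the bounded factors $A_i$ by the contraction principle (Ledoux & Talagrand, 1991). Definition 3.3 yields

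$$
\mathbb E\sup_f|\hat\Gamma_f-\tilde\Gamma_f|\le C\delta^{-1}\sqrt{d/m}.
$$

Finally, $\mathbb E\sup_f|\Gamma_f(\theta_t)-\Gamma_f(\theta)|\le CW\eta$. Each error is $O(\varepsilon)$, because $\varepsilon^2\le\delta\le2\varepsilon^2$, $nB\ge\varepsilon^{-2}$, $m\ge d\varepsilon^{-6}$ and $W\eta\le2\varepsilon$. ∎

**Remark A.2.** Suppose likelihoods are available and $\|\nabla\log\pi_\theta\|\le L$ pointwise. Replace the bracket in (3) by

$$
(f_iA_i)(H_l)\Big(\frac{\pi_{\theta'}(o_{l,i}|q_l)}{\pi_\theta(o_{l,i}|q_l)}-1\Big).
$$

The mean is unchanged, and the last factor is $O(\delta)$. The sampling error becomes $C\sqrt{d/m}$, so $m=\lceil d\varepsilon^{-2}\rceil$ suffices.

### A.3 Proof of Theorem 5.4

There are at most $2/\varepsilon$ epochs, each with $2m\le4d\varepsilon^{-6}$ audits. By (6) and the smoothness of $J$,

$$
J(\theta_{t+1})-J(\theta_t)=\eta\Gamma_{f_t}(\theta_t)+\eta\langle\nabla J(\theta_t),\xi_t\rangle+e_t,\qquad\mathbb E|e_t|\le C\eta^2.
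$$

Doob's inequality then gives

$$
\mathbb E\max_{s\le t}R_{s,t}\le\eta\sum_t\mathbb E\big(\Gamma^*(\theta_t)-\Gamma_{f_t}(\theta_t)\big)_++\frac C{\sqrt{BT}}+C\eta .
$$

Probe rounds contribute at most $C\delta\cdot2/\varepsilon=O(\varepsilon)$. In any other round, the gap is at most $\varepsilon+2\sup_f|\hat\Gamma_f-\Gamma_f(\theta_t)|$, whose mean is $O(\varepsilon)$ by Lemma A.1. ∎

### A.4 Proof of Corollary 5.5

(a) Let $g_t=\bar J_t-J(\theta_t)$ and $\bar R=\max_{s\le t}R_{s,t}\ge0$. If $g_t>0$, let $s<t$ be the last earlier time with $g_s\le0$. Then

$$
g_t\le g_s+\eta\lambda\sum_{r=s}^{t-1}|g_r|+\bar R\le\eta\lambda\sum_{r<t}(g_r)_++\bar R,
$$

using $\eta\lambda\le1$. Gronwall's inequality gives $g_T\le e^\lambda\bar R$. Take expectations.

(b) The field $\bar u(\theta)=\sum_fS(\Gamma(\theta))_f\,u_f(\theta)$ is $C(1+\lambda)$-Lipschitz. The proof of Lemma A.1 applies whichever rule is used after the probe. By that lemma and (6), both runs have the form

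$$
\theta_t=\theta_0+\eta\sum_{s<t}\bar u(\theta_s)+E_t,\qquad\mathbb E\max_t\|E_t\|\le C(1+\lambda)\varepsilon .
$$

Here $E_t$ collects the martingale noise and, for our run, the probe rounds and estimation errors. Subtract the two equations, apply Gronwall's inequality, and use that $J$ is Lipschitz. ∎

### A.5 Proof of Theorem 5.6

Let $a>0$ be a sufficiently small absolute constant. In this proof, $C$ and $c'$ denote positive absolute constants independent of $a$. Put

$$
K=\lfloor a^2/\varepsilon\rfloor,\qquad\Delta=1/K,\qquad D=\lfloor d/3\rfloor,\qquad N=BT+M.
$$

Choosing $\varepsilon_0$ and $c$ small in terms of $a$, we have

$$
\varepsilon\le a^2\Delta,\qquad\Delta\le a,\qquad\min(T,4D)\ge a^{-4}\Delta^{-2},\qquad N\le a^2D\Delta^{-7}. \tag{7}
$$

We construct a random instance on which $\mathbb ER_T>a^2\Delta$. By conditioning on its seed, we may assume that the scheduler is deterministic.

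**Step 1: The instance.** There is one prompt, and each response is its own record. Take $G=2$, $A_1=-A_2=v_1-v_2$, $P=I$, $\theta=(x,y)$ and $\theta_0=0$. Keeping all rollouts satisfies (2) with $\kappa=1$.

Fix a smooth $\chi$ with $\chi(x)=x$ on $[-1,1]$, $|\chi|\le2$, $|\chi'|\le1$ and $\chi''$ bounded. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[0.1,0.9]$ and equal to 1 on $[0.2,0.8]$. Let $\nu=3/100$, and draw independent uniform phases $\omega_{jk}\in[0,2\pi)$. For $k\in[D]$, define

$$
\psi_k(x,y)=a\Delta^2\sum_{j=0}^{K-1}\varphi\Big(\frac x{\nu\Delta}-j\Big)\sin\Big(\frac y\Delta+\omega_{jk}\Big).
$$

The responses are $u^\pm$, $w^\pm$ and $(k,\pm)$. The responses $u^-$ and $w^-$ have reward 0, and all others have reward 1. With $\tilde x=\chi(x)/20$ and $\tilde y=\chi(y)/20$, let

$$
\pi(u^\pm)=\frac{1\pm3\tilde x}5,\qquad\pi(w^\pm)=\frac{1\pm(\tilde y-2\tilde x)}5,\qquad\pi(k,\pm)=\frac{1\pm\psi_k}{10D}.
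$$

The summands of $\psi_k$ have disjoint supports, so $|\psi_k|\le a\Delta^2$, $\|\nabla\psi_k\|\le Ca\Delta$ and $\|\nabla^2\psi_k\|\le Ca$. Thus Assumption 5.1 holds with an absolute $L$, and $\|\nabla\log\pi\|\le1$. Each step has length at most $\eta$, so the run stays in the unit disc, where

$$
J=\frac35+\frac{x+y}{100}.
$$

Let $\mathcal F$ consist of the $2^D$ rules that keep $u^\pm$, drop $w^\pm$, and keep exactly one of $(k,+)$ and $(k,-)$ for each $k$. Its complexity is at most $2\log2^{D+1}\le d$.

**Step 2: Decomposing the regret.** Call $\mathcal I=\langle\nabla J,A\nabla\log\pi\rangle$ the influence of a rollout.

- For $u^\pm$, the vector $A\nabla\log\pi$ is a nonnegative multiple of $(1,0)$, so $\mathcal I\ge0$.
- For $w^\pm$, it is a nonnegative multiple of $(-2,1)$, so $\mathcal I\le0$.
- For $(k,\pm)$, we have $\mathcal I=\pm\iota\gamma_k/(1\pm\psi_k)$. Here $\gamma_k=\langle\nabla J,\nabla\psi_k\rangle$, and $\iota$ indicates that the other response in the group is wrong.

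At each $\theta$ in the disc, some rule in $\mathcal F$ keeps all positive influences and drops all negative ones. Since $J$ is linear there,

$$
\mathbb ER_T=\frac\eta{2B}\,\mathbb E\sum(\mathcal I_+-z\mathcal I),
$$

where the sum runs over all $2BT$ training slots. Write

$$
\theta_t=(X_t-X_t')(1,0)+Y_t(-2,1)+Z_t .
$$

Here $X_t$ is the total contribution that the $u^\pm$ rollouts would make with weight 1, and $X_t'$ is the part discarded. The terms $Y_t$ and $Z_t$ come from the kept $w^\pm$ and $(k,\pm)$ rollouts. Both $X'$ and $Y$ are nondecreasing, and $\|Z_t-Z_s\|\le Ca\Delta\,\eta|t-s|$. Each increment of $X$ has conditional mean $\eta((1-J)\nu+J\nu)=\eta\nu$.

Now fix a slot. Let $z^{k,\pm}$ be the weight it would receive if its response were $(k,\pm)$, with all other observations up to that decision unchanged. Put $\zeta_k=\iota(z^{k,+}-z^{k,-})$, which is a function of the observations. Integrating over the slot's own response gives

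$$
\mathbb ER_T=\frac{\mathbb E(X_T'+Y_T)}{100}+\mathbb E\sum_{\text{slots}}\rho,\qquad
\rho=\frac\eta{20BD}\sum_{k}\big(\iota|\gamma_k|-\zeta_k\gamma_k\big)\ge0. \tag{8}
$$

Suppose, for a contradiction, that $\mathbb ER_T\le a^2\Delta$.

**Step 3: Most windows contain little probing.** Window $j$ consists of the rounds with $\eta t\in[j\Delta,(j+1)\Delta)$. Let $t_j$ be its first round. Say that round $t$ is *on track* if $|x_t/\nu-\eta t|<\Delta/10$. In an on-track round of window $j$, only the $j$-th summand contributes to $\psi_k$ or its gradient.

Call window $j$ *quiet* if all of the following hold:

- Every round up to its last one is on track.
- $Y$ increases by at most $\Delta^2/2$ during it.
- It contains at most $N_0=N\Delta/a$ groups, including audits.

Throughout a quiet window, $|y_t-y_{t_j}|\le\Delta^2/2+Ca\Delta^2\le\Delta^2$.

By (8) and Markov's inequality, $X_T'+Y_T\le a\Delta$ except with probability $100a$. The martingale $X_t-\nu\eta t$ has total variance at most $1/(BT)$. By Doob's inequality and (7), its absolute value stays below $a\Delta$ except with probability $a^2$.

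When both events hold, $|x_t-\nu\eta t|\le Ca\Delta$, so all rounds are on track. At most $2aK$ windows then violate the second condition, and at most $aK$ violate the third. The expected number of quiet windows is therefore at least $(1-Ca)K$.

**Step 4: A quiet window hides the useful responses.** The *core* of window $j$ consists of the rounds with $\eta t/\Delta-j\in[0.3,0.7]$. It has at least $0.6B\Delta T$ training slots. Let bars denote averages over these slots, and put $\alpha_k=y_{t_j}/\Delta+\omega_{jk}$. Define

$$
\mathcal W=\Big\{\frac1D\sum_k\bar\zeta_k\cos\alpha_k>0.1\Big\}.
$$

We claim that

$$
\mathbb P(\text{window }j\text{ is quiet and }\mathcal W\text{ holds})\le a. \tag{9}
$$

Condition on the phases of all other windows, and on a history that is on track before $t_j$. Neither the probability of this history nor $\theta_{t_j}$ involves $(\omega_{jk})_k$. Hence the $\alpha_k$ are independent and uniform modulo $2\pi$. Condition also on every $\sin\alpha_k$. The signs $\sigma_k=\operatorname{sign}\cos\alpha_k$ remain independent and uniform. By (1), each $\theta_t$ in the window is now a function of $\sigma$ and the observations before round $t$.

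Let $\pi^\circ_\theta$ be the policy obtained by replacing $\psi_k$ with

$$
a\Delta^2\varphi\Big(\frac x{\nu\Delta}-j\Big)\sin\alpha_k.
$$

It does not depend on $\sigma$, and $\log\pi^\circ_\theta(o)$ is 1-Lipschitz in $\theta$.

Within the window, the interpolated path $\eta t\mapsto\theta_t$ is 1-Lipschitz, has a fixed starting point, and lasts at most $\Delta$. Such planar paths have a sup-norm $r$-cover of size $\exp(C\lceil\Delta/r\rceil)$ (Kolmogorov & Tikhomirov, 1959). Take $r=\Delta^3$, and fix one path $(\vartheta_t)$ of this cover.

Let $\mathbb Q$ be the joint law of $\sigma$ and the window's observations when all responses in round $t$ are drawn from $\pi^\circ_{\vartheta_t}$ and the scheduler acts as usual. Under $\mathbb Q$, the observations are independent of $\sigma$, and hence so is $\bar\zeta\in[-1,1]^D$. Hoeffding's inequality gives $\mathbb Q(\mathcal W)\le e^{-D/200}$.

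Call the draw of a response *regular* if it is among the first $2N_0$ draws of the window, its round $t$ is on track, $|y_t-y_{t_j}|\le\Delta^2$, and $\|\theta_t-\vartheta_t\|\le\Delta^3$. Regularity is determined by $\sigma$ and the earlier observations.

At a regular draw, $\psi_k(\theta_t)$ differs from its replacement by at most $a\Delta|y_t-y_{t_j}|\le\Delta^3$. Therefore

$$
\Big|\frac{\pi_{\theta_t}(o)}{\pi^\circ_{\vartheta_t}(o)}-1\Big|\le C\Delta^3\quad\text{for every }o.
$$

Let $\Lambda$ be the product of these ratios over the regular draws. Under $\mathbb Q$, each factor has conditional mean 1 and conditional second moment at most $1+C\Delta^6$. Hence $\mathbb E_{\mathbb Q}\Lambda^2\le(1+C\Delta^6)^{2N_0}$.

When all draws are regular, $\Lambda$ is the likelihood ratio of the true law to $\mathbb Q$. By Cauchy–Schwarz,

$$
\mathbb P(\mathcal W,\text{ all draws regular})\le\exp\big(CN_0\Delta^6-D/400\big).
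$$

In a quiet window, all draws are regular for at least one path of the cover. A union bound and (7) bound the probability in (9) by

$$
\exp\big(C\Delta^{-2}+CN_0\Delta^6-D/400\big)\le\exp(CaD-D/400)\le a .
$$

**Step 5: Summing over windows.** In the core of a quiet window, $\varphi=1$ and $\varphi'=0$. Thus

$$
\gamma_k=\frac{a\Delta}{100}\cos\Big(\frac{y_t}\Delta+\omega_{jk}\Big),
$$

and this cosine is within $\Delta$ of $\cos\alpha_k$. The average of $\rho$ over the core is therefore at least

$$
\frac{\eta a\Delta}{2000B}\Big[\frac{\bar\iota}D\sum_k|\cos\alpha_k|-\frac1D\sum_k\bar\zeta_k\cos\alpha_k-2\Delta\Big].
$$

The quantity $\bar\iota$ is the fraction of wrong training responses in the core. Each response is wrong with conditional probability at least $0.38$, so Azuma's inequality and (7) give $\mathbb P(\bar\iota<0.3)\le a$. Since $\mathbb E|\cos\alpha_k|=2/\pi>0.63$ given an on-track history, Hoeffding's inequality gives

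$$
\mathbb P\Big(\text{window }j\text{ is quiet and }\frac1D\sum_k|\cos\alpha_k|<0.6\Big)\le a.
$$

Combine these bounds with Step 3 and (9). In expectation, at least $(1-Ca)K$ windows are quiet and have bracket at least $0.18-0.1-2\Delta\ge0.05$. Each contributes at least $c'a\Delta^2$ to (8), and all other terms of (8) are nonnegative. Hence

$$
\mathbb ER_T\ge c'(1-Ca)\,a\Delta>a^2\Delta
$$

for small $a$, a contradiction. So the average regret over the phases exceeds $a^2\Delta\ge\varepsilon$, and some choice of phases gives the required instance. ∎

### A.6 Proof of Theorem 5.7

As in Section A.5, use one prompt, $A_1=-A_2=v_1-v_2$, $\theta=(x,y)$, $\theta_0=0$, the cutoff $\chi$, and a deterministic scheduler. Responses are pairs $(v,g)\in\{0,1\}\times\{\pm1\}^k$, where $v$ is the reward. Draw a uniform nonempty set $I\subseteq[k]$, and write $g_I=\prod_{i\in I}g_i$. For a small absolute constant $\beta>0$, let

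$$
\pi^I_\theta(v,g)=2^{-k-1}\Big(1+(2v-1)\frac\beta5\chi(x)\Big)\big(1+\beta\chi(y)g_I\big).
$$

Assumption 5.1 holds. Every run satisfies $|y_t|\le2\beta$ and $|x_t|\le3\beta$, and in this region $J=1/2+\beta x/10$. The class contains one rule for each $I$, which keeps a rollout exactly when $(2v-1)g_I=1$.

**Reducing to $y_T$.** Every rollout has $A\,\partial_x\log\pi\ge0$, and the mean of this quantity is $\beta/10$. For the rule indexed by the true $I$, the second coordinate of $b_f$ is

$$
(1-J)\,\partial_y\mathbb P(v=1,g_I=1)-J\,\partial_y\mathbb P(v=0,g_I=-1)=\beta J(1-J)\ge\beta/5.
$$

Its first coordinate is nonnegative, so $\Gamma^*\ge(\beta/10)(\beta/5)$. The form of $P$ also gives $\mathbb Ex_T\le\beta/10+\mathbb Ey_T$. Therefore

$$
\mathbb ER_T\ge\frac\beta{10}\Big(\frac\beta{10}-\mathbb Ey_T\Big). \tag{10}
$$

**A bound for each transcript.** Fix all observations, and hence all weights $z$. For each $I$, (1) determines a path $(x_t^I,y_t^I)$. Let $x_t^\circ$ solve the recursion for $x$ with the $\partial_y\log\pi$ terms deleted. It does not depend on $I$.

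Let $N'=2BT$, and let $\|\cdot\|_*$ denote the root mean square over $I$. Define

$$
S_t^I=\frac1{N'}\sum_{\text{training slots before }t}zA\,g_I,\qquad
\Xi^2=\frac2{N'^2}\,\#\{\text{ordered pairs of training slots with equal }g\},
$$

where a slot may be paired with itself. Orthogonality of parities and $|zA|\le1$ give $\|S_t\|_*\le\Xi$ for every $t$.

We have $|\partial_y\log\pi-\beta g_I|\le2\beta^2|y|$, and $\partial_x\log\pi$ is $\beta^2$-Lipschitz in $x$. Hence

$$
\|y_t\|_*\le\beta\Xi+2\beta^2\max_s\|y_s\|_*,\qquad
\|x_t-x_t^\circ\|_*\le\|y_t\|_*+\beta^2\max_s\|x_s-x_s^\circ\|_*.
$$

It follows that $\|y_t\|_*\le2\beta\Xi$ and $\|x_t-x^\circ_t\|_*\le4\beta\Xi$ for every $t$.

**Change of measure.** Let $\mathbb P_I$ be the law of the transcript on instance $I$. Let $\mathbb Q$ be its law when round $t$ samples from $\pi_{(x_t^\circ,0)}$, which does not depend on $I$. Under $\mathbb Q$ the vectors $g$ are independent and uniform, so

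$$
\mathbb E_{\mathbb Q}\Xi^2\le2\big(1/N'+2^{-k}\big)\le6/N'.
$$

One draw in round $t$ contributes at most $C\beta^2\big((x_t^I-x_t^\circ)^2+(y_t^I)^2\big)$ to $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_I)$. Since $M\le BT$, there are at most $2N'$ draws. The chain rule gives

$$
\mathbb E_I\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_I)\le CN'\beta^4\,\mathbb E_{\mathbb Q}\Xi^2\le C'\beta^4,
$$

with constants independent of $\beta$. By Pinsker's inequality and $|y_T^I|\le2\beta$,

$$
\mathbb E_I\mathbb E_{\mathbb P_I}\,y_T^I\le2\beta\sqrt{6/N'}+C''\beta^3\le\beta/20
$$

when $\beta$ is small and $BT$ exceeds an absolute constant. By (10), some $I$ has $\mathbb ER_T\ge\beta^2/200$. ∎
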